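# Sharp leverage and dimension bounds for the stable fixed points of ADMM in SICA-penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) has been proposed for least squares with the smooth integration of counting and absolute deviation (SICA) penalty when there are more variables than observations ($p>n$). We prove a restriction on this algorithm that holds for every design and response. A variable with leverage $h$ can be non-zero at a linearly stable fixed point only if the curvature of the penalty at its coefficient is at most $2\rho\sqrt h$, where $\rho$ is the ADMM parameter. The constant 2 is optimal. Hence, for fixed tuning parameters, only $O(n)$ variables, determined in advance by the design, can have bounded non-zero coefficients at such a point. We then fix $\rho$ and the penalty shape, and consider Gaussian noise and a fixed number $s$ of equal coefficients at random positions. Among designs with vanishing coherence, the best limiting probability that the true model is stable at some penalty level is exactly $\min(1,\xi^{-s})$, where $\xi$ is an explicit multiple of $\lim p\log p/n^2$. For standard Gaussian designs, stability is already lost at a sharp threshold of order $p=n^{3/2}/\sqrt{\log n}$.

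**Keywords:** ADMM; leverage; lower bound; SICA; stability

**Mathematics Subject Classifications:** 62J07; 65K10; 90C26

## 1. Introduction

Variable selection is most needed when the candidate variables far outnumber the observations. We work with the linear model
$$y=X\beta+\varepsilon,\tag{1}$$
where $X$ is an $n\times p$ matrix with columns $X_j$ and $\beta$ is sparse. The SICA-penalized least squares (SPLS) problem is to minimize
$$Q(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^p p_{\lambda,a}(\beta_j),\qquad p_{\lambda,a}(t)=\lambda\frac{(a+1)|t|}{a+|t|},\tag{2}$$
with $\lambda,a>0$. The penalty tends to $L_0$ as $a\to0$ and to $L_1$ as $a\to\infty$. Unlike both limits, it has a curvature that never vanishes:
$$\gamma(t)=-p_{\lambda,a}''(|t|)=\frac{2\lambda a(a+1)}{(a+|t|)^3}.$$

Lv and Fan [1] proved a weak oracle property for SPLS that allows $p$ to grow exponentially. Lin and Lv [2] computed SICA estimators by coordinate descent (CD), and the thresholding operator is known in closed form [2,3].

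Shi, Wu, Xu and Jiao [4] proposed to solve (2) by ADMM [5] with continuation in $\lambda$. They obtained subsequential convergence to a Karush–Kuhn–Tucker (KKT) point, assuming bounded iterates and vanishing multiplier increments. They also showed that when $\rho=1$, global minimizers are fixed points and fixed points are coordinate-wise minimizers, and they recommended this value. Their experiments have $p/n\le5$. We ask how large $p$ can be before the desired fixed point stops attracting the iteration.

The general theory of non-convex ADMM guarantees convergence when $\rho$ is large compared with the Lipschitz constant $\|X^TX/n\|$ [6–8], which is at least $p/n$ for standardized columns. Other positive results use second-order conditions and a large $\rho$ [9], or restricted strong convexity [10]. The negative results that we know of are specially constructed instances, such as the tightness examples of Themelis and Patrinos [7] and the two-cycle in [9]. They do not say whether a given design, or a well-chosen one, is affected.

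The closest work in method is that of Demanet and Zhang [11], who expressed the local rate of Douglas–Rachford splitting for basis pursuit through principal angles; see also [12]. For a one-variable model, the squared sine of their angle is the leverage used below. Their problems are convex, so the angle affects the speed but not the stability.

We make two contributions.

First, we give an obstruction that applies to each design. At a linearly stable fixed point $\theta$, every selected variable satisfies $\gamma(\theta_j)\le2\rho\sqrt{h_j}$, where the leverages $h_j$ sum to at most $n$. An example shows that the constant cannot be lowered.

Second, we find how large $p$ can be if the true model is to remain stable. Here $a$ and $\rho$ are fixed, the noise is Gaussian, and a fixed number of equal coefficients are placed at random. The critical order is $n^2/\log n$ for the best design with vanishing coherence and $n^{3/2}/\sqrt{\log n}$ for the standard Gaussian design. We obtain the exact constants in both cases, allowing any choice of $\lambda$. In the same setting the true model is stable for CD whenever $\log p=o(n)$.

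Section 2 proves the bounds for a fixed design. Section 3 derives the dimension thresholds and compares ADMM with CD. Section 4 discusses the scope of the results.

## 2. Stable points of the SPLS–ADMM algorithm

In this section we linearize the algorithm and then bound the curvature at its stable points. The design is arbitrary and need not be standardized.

### 2.1. Methodology

Let $\mathbb T(z)=\arg\min_t\{(t-z)^2/2+p_{\lambda,a}(t)/\rho\}$, applied to vectors by coordinates. We use the following consequences of its closed form [2,3].

- There is $z_0>0$ such that $\mathbb T(z)=0$ for $|z|<z_0$. At $|z|=z_0$ there are at most two minimizers.
- For $|z|>z_0$, the minimizer $t=\mathbb T(z)$ is unique, has the sign of $z$ and is smooth in $z$. It satisfies $t+p'_{\lambda,a}(t)/\rho=z$ and $\mathbb T'(z)=(1-\gamma(t)/\rho)^{-1}>1$.
- If $\gamma(0)\le\rho$, the scalar problem is strictly convex and $z_0=\lambda'/\rho$, where $\lambda'=\lambda(a+1)/a$.

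Put $\Sigma=X^TX/n$. The SPLS–ADMM iteration of [4] is
$$\begin{aligned}\beta^{k+1}&=(\Sigma+\rho I)^{-1}(X^Ty/n+\rho\theta^k-\tau^k),\\ \theta^{k+1}&=\mathbb T(\beta^{k+1}+\tau^k/\rho),\\ \tau^{k+1}&=\tau^k+\rho(\beta^{k+1}-\theta^{k+1}),\end{aligned}$$
with ties broken by a fixed rule. In terms of $z^k=\beta^{k+1}+\tau^k/\rho$ it reads
$$z^{k+1}=F(z^k),\qquad F(z)=\mathbb T(z)+K\{z-2\mathbb T(z)\}+(\Sigma+\rho I)^{-1}X^Ty/n,\tag{3}$$
where $K=\Sigma(\Sigma+\rho I)^{-1}$.

As in [4], we call $\theta$ a *KKT point* if
$$\theta\in\mathbb T(z),\qquad z=\theta+\tau/\rho,\qquad\tau=X^T(y-X\theta)/n.$$
These $z$ are the fixed points of (3) when either minimizer is allowed at a tie. The point is *regular* if $|z_i|\ne z_0$ for all $i$.

For a regular point with support $S$, write
$$g_j=\gamma(\theta_j)/\rho\in(0,1),\qquad G=\operatorname{diag}(g_j:j\in S).$$
The Jacobian of $F$ at $z$ is
$$M=D+K(I-2D),$$
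where $D$ is diagonal with entries $(1-g_j)^{-1}$ on $S$ and $0$ elsewhere. A KKT point is *stable* if it is regular and the spectral radius $\operatorname{spr}(M)$ is at most 1. It is *attracting* if moreover $\operatorname{spr}(M)<1$.

An attracting point is the limit of all runs started near it. The next lemma shows that stability is necessary for convergence once the $\beta$-update is subject to random errors, however small. Part (b) uses the standard argument for avoiding unstable fixed points (cf. [13]).

**Lemma 2.1.** *Fix $X,\lambda,a,\rho$.*

*(a) For almost every $y$, all KKT points are regular.*

*(b) Fix any $y$ and any starting point, and let $z^{k+1}=F(z^k)+e^k$. Suppose the $e^k$ are independent and tend to zero, and infinitely many of them have a density. Then, almost surely, if $z^k$ converges, its limit gives a KKT point, and this point is stable if it is regular.*

**Proof.** (a) Let $\theta$ be a non-regular KKT point with support $S$, and let $r=y-X\theta$. Some $\tau_i=X_i^Tr/n$ takes one of at most four non-zero values, so $r$ lies in a fixed finite union of hyperplanes. For $j\in S$ we have $\theta_j=(p'_{\lambda,a})^{-1}(X_j^Tr/n)$, which is smooth in $r$ on the open set where $0<|X_j^Tr/n|<\lambda'$. Thus $y=r+X_S\theta_S(r)$ lies in a smooth image of a null set. There are finitely many choices of $S$.

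(b) A limit gives a KKT point because $\mathbb T$ is locally bounded and has a closed graph.

Consider a regular point with $\operatorname{spr}(M)>1$. Split $\mathbb R^p=E_1\oplus E_2$ into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. For small $\delta>0$ there are norms with $|Mv|\ge(1+4\delta)|v|$ on $E_1$ and $|Mv|\le(1+\delta)|v|$ on $E_2$. Use their maximum on $\mathbb R^p$, and choose an open ball $U$ about the point on which $F-M$ is $\delta$-Lipschitz.

Suppose two runs in $U$ have the same errors, and their difference satisfies $|v_1|\ge|v_2|$. After one step, the first component has norm at least $(1+3\delta)|v_1|$ and the second at most $(1+2\delta)|v_1|$. By induction, the runs cannot both remain in $U$ unless they coincide.

Given the errors after $e^k$, the values of $z^{k+1}$ from which the run remains in $U$ therefore meet each translate of $E_1$ at most once. They form a null set. If $e^k$ has a density, the run remains in $U$ after time $k$ with probability zero. Countably many such balls cover all regular points with $\operatorname{spr}(M)>1$, which proves the claim. ∎

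For $v\in\mathbb C^p$, write $\vartheta=Dv$ and $u=v-\vartheta$. The pairs $(\vartheta,u)$ obtained in this way are exactly those with $\vartheta$ supported on $S$ and $u_S=-G\vartheta_S$. They satisfy
$$v_S=(I-G)\vartheta_S,\qquad Mv=\vartheta+K(u-\vartheta).\tag{4}$$
Define
$$\phi(t,x)=\frac{t+x}{1+tx},\qquad Z(t)=\phi(t,\Sigma/\rho).$$

**Lemma 2.2.** *Let $S\neq\emptyset$, $|\zeta|\ge1$ and $t=1-1/\zeta$. Then $\zeta$ is an eigenvalue of $M$ if and only if $Z(t)_{SS}-G$ is singular.*

**Proof.** By (4), the equation $Mv=\zeta v$ means $(\zeta I-K)u=-\{(\zeta-1)I+K\}\vartheta$. Since $\|K\|<1$, we can solve for $u$, which gives $u=-Z(t)\vartheta$. In particular, $v\ne0$ forces $\vartheta\ne0$. The remaining condition $u_S=-G\vartheta_S$ is $\{Z(t)_{SS}-G\}\vartheta_S=0$. ∎

Note that $|\zeta|\ge1$ corresponds to $2\operatorname{Re}t\ge|t|^2$ with $t\neq1$, and the inequality is strict exactly when $|\zeta|>1$.

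### 2.2. Stability analysis

Let $P$ be the orthogonal projection onto the row space of $X$. The *leverage* of variable $j$ is $h_j=P_{jj}$, so that
$$\sum_{j=1}^ph_j=\operatorname{rank}X\le n.\tag{5}$$

**Theorem 2.1 (Leverage bound).** *For any $X,y,\lambda,a,\rho$, every stable KKT point satisfies*
$$\gamma(\theta_j)\le2\rho\sqrt{h_j}\qquad\text{whenever }\theta_j\ne0.\tag{6}$$
*If a regular KKT point violates (6), then $M$ has a real eigenvalue larger than 1.*

**Proof.** Suppose $M$ has no real eigenvalue larger than 1. For $0<t\le1$, the matrix $Z(t)_{SS}-G$ is real, symmetric and continuous in $t$. At $t=1$ it equals $I-G\succ0$, and for $0<t<1$ it is non-singular by Lemma 2.2. It is therefore positive definite on all of $(0,1]$.

On this interval $\phi(t,0)=t$, and $\phi(t,x)\le1/t$ for $x>0$. Hence $Z(t)\preceq tI+P/t$, and the $j$th diagonal entry gives
$$g_j<t+h_j/t\qquad(0<t\le1).$$
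Take $t=\sqrt{h_j}$, or let $t\to0$ if $h_j=0$. ∎

**Corollary 2.1.** *Fix $X,\lambda,a,\rho$ and $B>0$. There is a set $J$ of variables, not depending on $y$, with*
$$|J|\le\frac{\rho^2(a+B)^6}{\lambda^2a^2(a+1)^2}\,n$$
*and the following properties.*

*(a) For every $y$, every stable KKT point and every $j\notin J$, either $\theta_j=0$ or $|\theta_j|>B$.*

*(b) Suppose $\|X_i\|^2=n$ for all $i$, $\rho=1$ and $z_0<b\le B$. If $j\notin J$ and $y=bX_j$, then $\mathbb T(b)e_j$ is a global minimizer of $Q$ and a regular KKT point, but it is not stable.*

**Proof.** Take $J=\{j:4\rho^2h_j\ge\gamma(B)^2\}$. The size bound and (a) follow from (5) and (6).

For (b), let $\beta$ be arbitrary and put $m=\|X\beta\|/\sqrt n\le\|\beta\|_1$. The penalty is increasing and subadditive on $[0,\infty)$, so
$$Q(\beta)\ge(b-m)^2/2+p_{\lambda,a}(m)\ge Q(\mathbb T(b)e_j).$$
At $\mathbb T(b)e_j$ we have $z_j=b$, and $|z_i|\le b-\mathbb T(b)<z_0$ for $i\ne j$. The last inequality holds because $z-\mathbb T(z)$ is strictly decreasing on $(z_0,\infty)$. The point is thus a regular KKT point with $0<\theta_j\le B$, and (a) applies. ∎

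For example, $\rho=a=B=1$ and $\lambda=1/4$ give $|J|\le256n$, whatever the value of $p$. For these parameters, every standardized design with more than $256n$ columns has a noiseless one-variable problem with an unstable global minimizer.

**Proposition 2.1 (Optimality of the constant).** *For any $\lambda,a,\rho$ and $c<2$, there are $X$, $y$ and an attracting KKT point with $\theta_1\neq0$ and $\gamma(\theta_1)>c\rho\sqrt{h_1}$.*

**Proof.** Fix $\delta\in(0,1)$ and put
$$N=\begin{pmatrix}1-\delta&-\delta\\1/\delta&-1\end{pmatrix},\quad G_0=\begin{pmatrix}2&0\\0&R\end{pmatrix},\quad B_0=G_0-N,\quad C_0=G_0-N-N^T.$$
Since $(C_0)_{11}=2\delta$, we can take $R$ so large that $C_0\succ0$ and $B_0$ is invertible. The matrix
$$L=\begin{pmatrix}G_0&B_0\\-B_0^T&-C_0\end{pmatrix}$$
maps $(x,-x)$ to $(Nx,-Nx)$ and acts on the sum of the two blocks as $N^T$. Its eigenvalues are therefore those of $N$. They have negative real parts, because $\operatorname{tr}N=-\delta$ and $\det N=\delta$.

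Let $U$ be a $2m\times2$ matrix with orthonormal columns and entries in $\{0,m^{-1/2}\}$. Set
$$V=\begin{pmatrix}\eta B_0\\U\end{pmatrix},\qquad K=V(I-\eta C_0)V^T.$$
For small $\eta>0$, independently of $m$, this matrix has rank two and $0\preceq K\prec I$. Choose $X$ with two rows and $\Sigma=\rho K(I-K)^{-1}$.

Let $\theta$ have support $S=\{1,2\}$, with positive entries chosen so that $G=\eta G_0$. These entries tend to infinity as $\eta\to0$, so they lie in $\mathbb T((z_0,\infty))$. The vector $\tau=V(\eta B_0)^{-1}p'_{\lambda,a}(\theta_S)$ lies in the row space of $X$, and hence equals $X^T(y-X\theta)/n$ for some $y$. For fixed $\eta$, its entries outside $S$ are $O(m^{-1/2})$. Thus $\theta$ is a regular KKT point when $m$ is large.

The range of $M$ lies in $\mathbb R^2\oplus\operatorname{range}U$. In the natural orthonormal basis of this space, $M$ acts as $I+\eta L+O(\eta^2)$, independently of $m$. The point is therefore attracting for small $\eta$. Finally,
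$$g_1=2\eta,\qquad h_1=\eta^2\{(1+\delta)^2+\delta^2\}+O(\eta^4),$$
so $g_1/\sqrt{h_1}$ can be made arbitrarily close to 2. ∎

This example relies on a second variable with much larger curvature. When the curvatures are nearly equal and the leverages are small, the constant improves to 1 in geometric mean. Write $h_S=\sum_{j\in S}h_j$.

**Theorem 2.2 (Joint bound).** *Consider a regular KKT point with $|S|=s\ge1$. Let $g=\max_{j\in S}g_j$ and $\Delta_j=(g-g_j)/(1-g_j)$. Then*
$$\operatorname{spr}(M)\ge1-2\sqrt{h_S}.\tag{7}$$
*If the point is stable, then also*
$$g^s\le\prod_{j\in S}\left\{(1+\sqrt{h_S})\sqrt{h_j}+\Delta_j\right\}.\tag{8}$$

**Proof.** We use the finite-dimensional form of Pontryagin's theorem [14, Section 5.12]. It states that if $H$ is invertible and Hermitian with $s$ positive eigenvalues, and $HM$ is Hermitian, then $M$ has a complex invariant subspace of dimension $s$ on which $v^*Hv\ge0$.

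Take $H=2D-I$. It has $s$ positive eigenvalues, the matrix $HM=HD-HKH$ is symmetric, and $v^*Hv=\|\vartheta\|^2-\|u\|^2$. We obtain an $s$-dimensional invariant subspace on which $\|u\|\le\|\vartheta\|$. The map $v\mapsto\vartheta_S$ is injective on this subspace, so it provides coordinates. Let $N$ be the matrix of the restriction of $M$ in these coordinates, and put $Y=I-(I-G)N$. By (4),
$$Y\vartheta_S=d_S,\qquad d=K(\vartheta-u).$$

Since $K=PKP$ and $\|K\|\le1$, we have
$$|d_j|\le\sqrt{h_j}\,\|d\|,\qquad\|d\|\le\|P\vartheta\|+\|u\|\le\min(2,1+\sqrt{h_S})\,\|\vartheta\|.$$
Row $j$ of $Y$ therefore has norm at most $\min(2,1+\sqrt{h_S})\sqrt{h_j}$. In particular $\|Y\|\le2\sqrt{h_S}$, and
$$\|Nx\|\ge\|(I-G)Nx\|\ge(1-2\sqrt{h_S})\|x\|.$$
This proves (7).

If the point is stable, each eigenvalue of $I-(1-g)N$ has modulus at least $g$. With $\Delta=\operatorname{diag}(\Delta_j)$,
$$I-(1-g)N=\Delta+(I-\Delta)Y.$$
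Hadamard's inequality, applied to the rows of this matrix, gives (8). ∎

**Remark 2.1.** If $G=0$, then $M=\{I+(I-2K)(2D-I)\}/2$ has norm at most 1. Every regular fixed point is thus stable for the $L_0$ and $L_1$ penalties. The obstruction appears only between the two ends of the SICA family.

**Remark 2.2.** Replacing $F$ by $(1-\alpha)I+\alpha F$ with $\alpha>0$ turns a real eigenvalue $\zeta>1$ into $1+\alpha(\zeta-1)>1$. Relaxation therefore cannot remove (6). Also, the proofs of Theorems 2.1 and 2.2 use the penalty only through the form of $D$. They apply equally at regular points of other separable concave penalties, such as the bridge and logarithmic penalties.

## 3. Model selection studies

We now ask when the true model is the support of a stable point. The noise forces $\lambda$, and hence the curvature, to be large enough, while Section 2 forces it to be small enough. We determine when the two requirements are compatible.

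### 3.1. Setting and tuning parameter

Fix $a,\rho,b,\sigma>0$ and an integer $s\ge1$. Let $n\to\infty$ with $p/n\to\infty$ and $\log p=o(n)$. In (1), let $\varepsilon\sim N(0,\sigma^2I)$, and let $\beta$ equal $b$ on a uniformly random $s$-subset $\mathcal A$ and zero elsewhere. The design may be random, with $X$, $\mathcal A$ and $\varepsilon$ independent.

We call a design sequence *incoherent* if $\|\Sigma-I\|_{\max}\to0$ in probability, where $\|\cdot\|_{\max}$ is the largest absolute entry. For standardized designs, this says that the largest correlation between two columns tends to zero. Define the event
$$\mathcal E_n=\{\text{for some }\lambda>0,\text{ a stable KKT point has support }\mathcal A\},$$
and put
$$\nu_n=\sigma\sqrt{\frac{2\log p}n},\qquad\bar g_n=\frac{2a^2\nu_n}{\rho(a+b)^3}.$$

**Lemma 3.1.** *Let the designs be incoherent and fix $\delta\in(0,1/2)$. With probability tending to one, the following hold.*

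*(a) For every $\lambda$, every stable KKT point with support $\mathcal A$ satisfies $(1-\delta)\bar g_n\le g\le\delta$ and $\min_jg_j\ge(1-\delta)g$.*

*(b) For $\lambda'=(1+\delta)\nu_n$, there is a regular KKT point with support $\mathcal A$ and $g_j=(1+\delta+o_P(1))\bar g_n$.*

**Proof.** Write $S=\mathcal A$. Let $\bar\theta$ and $\bar r$ be the coefficients and residual of least squares on $X_S$. Then $\Sigma_{SS}\to I$ and $\bar\theta_j\to b$ in probability.

Given $X$ and $S$, the variables $X_i^T\bar r/n$, $i\notin S$, are centred Gaussian. Their covariance matrix is $\sigma^2/n$ times a matrix that differs from the identity by $o_P(1)$ in $\|\cdot\|_{\max}$. The union bound, the Sudakov–Fernique inequality and Gaussian concentration [15] show that their largest absolute value is $(1+o_P(1))\nu_n$.

For $\theta$ supported on $S$,
$$\tau_S=\Sigma_{SS}(\bar\theta-\theta_S),\qquad\tau_i=X_i^T\bar r/n+\Sigma_{iS}\Sigma_{SS}^{-1}\tau_S\quad(i\notin S).\tag{9}$$
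If $\tau_S=p'_{\lambda,a}(\theta_S)$, then $\|\tau_S\|_\infty\le\lambda'$. Hence, uniformly in $\lambda$ and $\theta$,
$$\max_{i\notin S}|\tau_i|=(1+o_P(1))\nu_n+o_P(1)\lambda'.\tag{10}$$

(a) A KKT point has $\theta_S^T\tau_S\ge0$. By (9), $\|\theta_S\|\le2\|\bar\theta\|$ with probability tending to one. By (5), $Eh_S\le sn/p\to0$. At a stable point, Theorem 2.1 then gives $\lambda\le C\sqrt{h_S}=o_P(1)$ for a constant $C$.

It follows that $z_0=\lambda'/\rho$ and, by (9), that $\theta_j=b+o_P(1)$. Thus
$$g_j=(1+o_P(1))\,\bar g_n\lambda'/\nu_n=o_P(1).\tag{11}$$
The KKT condition outside $S$ is $|\tau_i|\le\lambda'$, so (10) gives $\lambda'\ge(1-o_P(1))\nu_n$. This proves (a).

(b) Here $\lambda\to0$. With probability tending to one, the map $\theta_S\mapsto\bar\theta-\Sigma_{SS}^{-1}p'_{\lambda,a}(\theta_S)$ is a contraction of $[b/2,2b]^s$. Its fixed point satisfies (11), and (10) gives $|\tau_i|<\lambda'$ outside $S$. The scalar thresholding problem is strictly convex for large $n$, so this is a regular KKT point. ∎

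We shall also use two elementary facts. First, let $\Pi$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, with $d\to\infty$ and $\log d=o(r)$. Concentration of random projections [15, Section 5.3], applied to the vectors $e_i$ and $e_i\pm e_j$, gives
$$\|(d/r)\Pi-I\|_{\max}\le C\sqrt{(\log d)/r}\tag{12}$$
with probability tending to one.

Second, if $2\operatorname{Re}t\ge|t|^2$ and $x\ge2$, then
$$\operatorname{Re}\phi(t,x)=\frac{(1+x^2)\operatorname{Re}t+x(1+|t|^2)}{|1+tx|^2}\ge0,\qquad|t\,\phi(t,x)|\le2.\tag{13}$$

In the spectral arguments below, we restrict to events of probability tending to one on which all $o_P(1)$ terms are bounded by a deterministic null sequence. We may then argue with deterministic subsequences.

### 3.2. The best possible design

**Theorem 3.1 (Optimal probability of stable selection).** *In the setting of Section 3.1, suppose that*
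$$\frac{8a^4\sigma^2}{\rho^2(a+b)^6}\cdot\frac{p\log p}{n^2}\longrightarrow\xi\in(0,\infty].$$

*(a) Every incoherent design sequence satisfies $\limsup\Pr(\mathcal E_n)\le\min(1,\xi^{-s})$.*

*(b) If $\xi<\infty$, there are deterministic incoherent designs and deterministic $\lambda_n$ for which the probability that an attracting KKT point has support $\mathcal A$ tends to $\min(1,\xi^{-s})$.*

**Proof.** The assumption says that $\bar g_n^2p/n\to\xi$.

(a) Fix $\delta\in(0,1/2)$. With probability tending to one, $h_{\mathcal A}\le\delta^2$ and Lemma 3.1(a) holds. A stable point with support $\mathcal A$ then has $\Delta_j\le2\delta g$. Dividing (8) by $g^s$ gives
$$1\le\prod_{j\in\mathcal A}w_j,\qquad w_j=\frac{1+\delta}{1-\delta}\frac{\sqrt{h_j}}{\bar g_n}+2\delta.$$
The $w_j$ depend only on $X$. Apply Markov's inequality to $\prod_{j\in\mathcal A}w_j^2$, then Maclaurin's inequality, and finally the triangle inequality with (5):
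$$\Pr\Big(\prod_{j\in\mathcal A}w_j\ge1\,\Big|\,X\Big)\le\Big(\frac1p\sum_{j=1}^pw_j^2\Big)^s\le\Big(\frac{1+\delta}{1-\delta}\frac{\sqrt{n/p}}{\bar g_n}+2\delta\Big)^{2s}.$$
Let $n\to\infty$ and then $\delta\to0$.

(b) The design uses a few strong rows to make the columns incoherent. All other rows are weak, with a scale chosen to stabilize the iteration.

Choose $\alpha\in(0,1]$ and $\delta\in(0,1/2)$ with $\kappa=(1+\delta)\sqrt{\alpha\xi}<1$. Put
$$q=\lfloor\alpha p\rfloor,\qquad m=\lceil\sqrt n\rceil,\qquad\eta=\sqrt{n/q}.$$
Let $P_1$ project onto a uniformly random $m$-dimensional subspace of $\mathbb R^p$. Given $P_1$, let $P_2$ project onto a uniformly random $(n-m)$-dimensional subspace of $\mathbb R^q\cap\ker P_1$, where $\mathbb R^q$ is spanned by the first $q$ coordinates. By rotation invariance, the range of $P_2$ is marginally uniform in $\mathbb R^q$. Choose an $n\times p$ design with
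$$\Sigma=\frac pmP_1+\frac\rho\eta P_2.$$
Since $\log p=O(\log n)$, (12) shows that the first term is $I+o_P(1)$ in $\|\cdot\|_{\max}$ and the second is $O_P(\eta)$. The designs are therefore incoherent.

The event $\mathcal A\subset\{1,\dots,q\}$ has probability tending to $\alpha^s$. On this event take the point of Lemma 3.1(b), for which $g_j/\eta\to\kappa$. We claim that it is attracting for large $n$.

Otherwise, along a subsequence, Lemma 2.2 gives $t$ with $2\operatorname{Re}t\ge|t|^2$ and a unit vector $v$ supported on $\mathcal A$ such that
$$(1-\pi_1-\pi_2)t+\pi_1\phi\Big(t,\frac p{m\rho}\Big)+\pi_2\phi\Big(t,\frac1\eta\Big)=(\kappa+o(1))\eta.\tag{14}$$
Here $\pi_i=v^*P_iv$, and (12) gives $\pi_1=o(\eta^2)$ and $\pi_2=(1+o(1))\eta^2$.

Multiplying (14) by $t$ and using (13), we get $|t|^2\le C\eta|t|+C\eta^2$. We may thus assume that $t/\eta\to w$ with $\operatorname{Re}w\ge0$. After division by $\eta$, the third term of (14) tends to $1/(1+w)$. There are two cases.

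- If $w=0$, taking real parts and using (13) gives $\kappa\ge1$, a contradiction.
- If $w\ne0$, the second term vanishes in the limit, so $w+1/(1+w)=\kappa$. This is $w^2+(1-\kappa)w+(1-\kappa)=0$, whose roots have negative real parts. This is again a contradiction.

The success probability is therefore at least $\alpha^s-o(1)$. A diagonal argument lets $\alpha\to\min(1,1/\xi)$. For each $n$ we can then fix a realization of $X$ with $\|\Sigma-I\|_{\max}=o(1)$ whose conditional success probability is at least the average minus $o(1)$. Part (a) gives the matching upper limit. ∎

### 3.3. Gaussian designs

**Theorem 3.2 (Gaussian threshold).** *In the setting of Section 3.1, let $X$ have independent $N(0,1)$ entries, and suppose that*
$$\frac{2a^2\sigma}{\rho(1+\rho)(a+b)^3}\cdot\frac{p\sqrt{2\log p}}{n^{3/2}}\longrightarrow\chi\in[0,\infty].$$
*If $\chi<1$, then for suitable deterministic $\lambda_n$ an attracting KKT point has support $\mathcal A$ with probability tending to one. If $\chi>1$, then $\Pr(\mathcal E_n)\to0$.*

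**Proof.** Put $\ell=n/p$ and $S=\mathcal A$, so that $\bar g_n/\ell\to(1+\rho)\chi$. The designs are incoherent because $\log p=o(n)$.

The singular values of $X$ are $\sqrt p+O_P(\sqrt n)$, uniformly [16, Theorem II.13]. Hence all non-zero eigenvalues $x$ of $\Sigma/\rho$ satisfy $1/x=(1+o(1))\rho\ell$. The row space is uniformly distributed, so (12) gives $P_{SS}=\ell\{I+O(\bar g_n)\}$.

When $|t|/\sqrt\ell$ stays in a compact subset of $(0,\infty)$, we have, uniformly over these eigenvalues,
$$\phi(t,x)=\frac{1+t/x}{t+1/x}=\frac1t-\frac{\rho\ell}{t^2}+o(1).$$
Consequently,
$$Z(t)_{SS}=\Big(t+\frac\ell t-\frac{\rho\ell^2}{t^2}\Big)I+o(\ell+\bar g_n).\tag{15}$$

*The case $\chi<1$.* Take the point of Lemma 3.1(b) with $(1+\delta)\chi<1$. If it is not attracting along a subsequence, there are $t$ with $2\operatorname{Re}t\ge|t|^2$ and unit vectors $v\in\mathbb C^S$ such that
$$v^*Z(t)_{SS}v=v^*Gv\le\{(1+\delta)\chi+o(1)\}(1+\rho)\ell.\tag{16}$$
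Multiplying by $t$ and using (13) gives $|t|=O(\sqrt\ell)$. If $t=o(\sqrt\ell)$ along a further subsequence, the left side of (16) is $O(t)+(1+o(1))\ell/(t+\rho\ell)$. Its modulus is then much larger than $\sqrt\ell$, which is impossible.

So (15) applies. It gives $t+\ell/t=O(\ell)$, and hence $t^2=-(1+o(1))\ell$. Taking real parts and using $\operatorname{Re}t\ge|t|^2/2$, we obtain
$$v^*Gv=(1+\ell/|t|^2)\operatorname{Re}t+\rho\ell+o(\ell)\ge(1+\rho+o(1))\ell.$$
This contradicts (16).

*The case $\chi>1$.* Suppose stable points with support $S$ exist along a subsequence. Lemma 3.1(a) gives $G=g\{I+o(1)\}$ and $g\ge(1-o(1))\bar g_n$. By Theorem 2.1, we may assume that
$$g/\sqrt\ell\to\kappa\in[0,2],\qquad\ell/g\to\omega<1/(1+\rho).$$

If $\kappa>0$, put $t=\sqrt\ell\,w$. By (15), $\{Z(t)_{SS}-G\}/\sqrt\ell$ tends to $(w+1/w-\kappa)I$, locally uniformly on $\operatorname{Re}w>0$. The limit vanishes at a point with real part $\kappa/2$. By Hurwitz's theorem, $\det\{Z(t)_{SS}-G\}$ has a zero with $\operatorname{Re}t$ of order $\sqrt\ell$ and $|t|^2=O(\ell)$.

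If $\kappa=0$, put $t=i\sqrt\ell+gw$. Then $\{Z(t)_{SS}-G\}/g$ tends to $(2w+\rho\omega-1)I$, locally uniformly on $\mathbb C$. Hurwitz's theorem gives a zero of the determinant with
$$2\operatorname{Re}t-|t|^2=g\{1-(1+\rho)\omega+o(1)\}.$$

In both cases $t\to0$ and $2\operatorname{Re}t>|t|^2$ for large $n$. By Lemma 2.2, $M$ has an eigenvalue of modulus larger than 1, which contradicts stability. ∎

### 3.4. Comparison with a CD algorithm

These thresholds come from the algorithm and not from the estimator. The point of Lemma 3.1(b) exists throughout the range $\log p=o(n)$. With probability tending to one it is a strict local minimizer of $Q$, because $|\tau_i|<\lambda'$ outside $S=\mathcal A$ and the Hessian on $S$ is $\Sigma_{SS}-\rho G\to I$.

Near this point, a cyclic CD sweep sets the coordinates outside $S$ to zero. On $S$, its linearization is the Gauss–Seidel iteration for $\Sigma_{SS}-\rho G$. The local contraction factor of CD therefore tends to zero in probability.

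ADMM cannot match this even if $\rho$ is retuned. Inequality (7) holds for all $\rho$, and $Eh_{\mathcal A}\le sn/p$. For every design and every $\rho$, the spectral radius of ADMM at a regular point with support $\mathcal A$ is thus at least $1-O_P(\sqrt{n/p})$. The two algorithms have the same order of cost per iteration [4], but their local rates are very different when $p/n$ is large.

## 4. Concluding remarks

The choice $\rho=1$ makes every global minimizer of (2) a fixed point of ADMM. We have shown that such a point can be stable only if each selected variable has enough leverage, and that the total leverage is too small when $p/n$ is large. In the setting of Section 3, no incoherent design and no rule for choosing $\lambda$ keeps the true model stable beyond the order $p=n^2/\log n$, and our construction attains the best possible probability at that order.

Several limits of the results should be kept in mind.

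- They concern stability and the limits of runs with small random errors. They cover any starting point, including a warm start from continuation, but an exact run may lie on the stable manifold of an unstable point.
- They do not exclude convergence to a different KKT point, or a useful estimate from a run stopped early. They are consistent with the conditional convergence theorem of [4].
- Section 3 keeps $a$ and $\rho$ fixed. Shrinking $a$ or increasing $\rho$ with $n$ moves the thresholds, subject to (6)–(8).

Our bounds also assume that $\rho$ is constant during a run. It would be interesting to know whether a schedule that varies $\rho$ between iterations can avoid them.
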